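# Learning a Shared Eigenbasis from Heterogeneous Sources: Exact Asymptotic Minimax Risk for Common Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer methods for functional linear regression often assume that all sources have the same covariance eigenfunctions, and estimate them by pooling. We determine how accurately a shared eigenfunction can be learned, including the leading constant. We consider a fixed number of sources with comparable sample sizes, comparable eigenvalues and independent sub-Gaussian scores. The spectrum may decay polynomially or have a bounded condition number, and no spacing or common ordering of the eigenvalues is assumed. Let $V_k$ be Flury's fixed-dimension variance for the $k$th common principal component. For Gaussian data, with $k$ and the dimension allowed to grow, consistent estimation is possible if and only if $V_k\to0$, and the minimax risk is then $(1+o(1))V_k$. A polynomial-time estimator comes within any prescribed factor greater than one of this risk. It needs only a small ball that singles out the eigenvalues of the wanted component. When polynomially decaying eigenvalues differ across sources by independent uniform factors, $V_k$ has order $k\log k/n$ for two sources and $k/n$ for three or more, against $k^2/n$ in the classical theory. As an application, unequal covariate distributions can make a sparse slope contrast polynomially easier to estimate than equal ones.

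## 1 Introduction

Functional principal component analysis is the standard way to regularize functional linear regression (Hall and Horowitz 2007). In transfer learning it also serves a second purpose, because the source samples can supply the basis in which the target slope is fitted. Hu and Lin (2024) follow this route. They assume common eigenfunctions, estimate them from the pooled source covariance, and correct the source slope by a lasso in the estimated basis. With $N$ source curves and commonly ordered, well-spaced eigenvalues of order $k^{-\alpha}$, their squared error for the $k$th eigenfunction is $O_P(k^2/N)$, provided $k^{2\alpha+2}\ll N$. Lin and Reimherr (2024) and Jiao and McKeague (2025) study other transfer methods for this model.

The shared-basis assumption is the common principal components model of Flury (1984); see Benko, Härdle and Kneip (2009) for functional data. Flury (1986) found the asymptotic variance of maximum likelihood in fixed dimension. That theory does not cover the growing indices needed in regression, and the likelihood is not concave. For one population, growing indices are treated by Wahl (2021), Jirak and Wahl (2023) and Yan and Yao (2026), and the benchmark for fully observed curves is $k^2/n$. For several populations, Agterberg (2026) and Liu and Weng (2026) obtain optimal rates for subspaces. He and Kressner (2024) give a global guarantee for joint diagonalization, with factors polynomial in the dimension. None of these results gives the exact risk of an individual common eigenfunction of growing index.

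We show that, under the assumptions of Section 3, Flury's formula remains exact throughout the range where consistent estimation is possible. Pooling can be far from this bound. The eigenvalues of one component form a point in $\mathbb R^L$, where $L$ is the number of sources. Pooling projects these points onto a line, where they crowd together.

The main difficulty is that, near the threshold of consistency, the operator norm of the sampling noise can far exceed the distance between neighbouring points. Norm-based perturbation theory then fails. We combine the sources in a Dirac operator and give the observations complex weights taken from the zeros of the truncated exponential series. The determinants of the resulting operator are almost unbiased and have small variance, which controls all orders of the perturbation at once.

Several ingredients come from elsewhere. The Dirac operator underlies the Clifford pseudospectrum (Loring 2015). Second moments of determinants were used for spectral radii by Bordenave, Chafaï and García-Zelada (2022). Our expansion in rank-one terms follows Marcus, Spielman and Srivastava (2015). Dereziński, Liang and Mahoney (2020) obtain unbiased determinants by Poisson sampling, and Chen, Cheng and Fan (2021) show that asymmetry reduces spectral bias. Our last step is a Le Cam one-step correction in Jacobi–Davidson form (Sleijpen and van der Vorst 1996).

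The paper makes three contributions.

- It proves that the Gaussian minimax risk is $(1+o(1))V_k$ whenever $V_k\to0$, with no logarithmic margin, under Assumptions 1–3. The upper bound is the new part. The lower bound adapts an argument of Wahl (2021).
- It quantifies the gain from heterogeneity. With polynomial decay and independent uniform eigenvalue factors, the required sample size is nearly linear in $k$ rather than quadratic.
- For two sources, it attains the order $V_k$ with one eigendecomposition and no tuning, and applies this to sparse slope contrasts.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert and operator norms. The Hilbert–Schmidt and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. The operator $uv^*$ maps $y$ to $\langle v,y\rangle u$. The sine of the angle between two lines, $\sin\angle(u,v)$, is a metric and is at most $\|u-v\|/\|v\|$. Unless stated otherwise, constants $c,C$ depend only on $L$ and the parameters $\kappa,\theta$ of Section 3. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

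## 2 Methodology Under a Shared Eigenbasis

### 2.1 Models

Let $H$ be $L^2[0,1]$ or $\mathbb R^p$, with an unknown orthonormal basis $(\phi_j)$. Source $l=1,\dots,L$ provides i.i.d. centered curves
$$X_i^{(l)}=\sum_j(\lambda_j^{(l)})^{1/2}\xi_{ij}^{(l)}\phi_j,\qquad i=1,\dots,n_l,$$
with covariance $K_l=\sum_j\lambda_j^{(l)}\phi_j\phi_j^*$. The eigenvalues are positive and summable, but need not be ordered. Put
$$n=\min_l n_l,\quad \pi_l=n_l/n,\quad z_j=(\lambda_j^{(1)},\dots,\lambda_j^{(L)}),\quad \lambda_j=|z_j|,\quad \Lambda=\sum_j\lambda_j\phi_j\phi_j^*.$$

Fix an index $k$. The Gaussian Fisher information for a rotation in the plane of $\phi_j$ and $\phi_k$, and Flury's variance, are
$$\mathcal I_j=\sum_{l=1}^L n_l\frac{(\lambda_j^{(l)}-\lambda_k^{(l)})^2}{\lambda_j^{(l)}\lambda_k^{(l)}},\qquad V=V_k=\sum_{j\ne k}\frac1{\mathcal I_j}.$$

Let $d_j=|z_j-z_k|$ and $g=\min\{\lambda_k,\inf_{j\neq k}d_j\}$. The components have no intrinsic order, so an estimator must be told which one is wanted. A *label* for component $k$ is a pair $(z^0,r)$ with $|z^0-z_k|\le r\le g/16$. It is the only information about the eigenvalues that we use.

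### 2.2 A Complex-Weighted Dirac Operator

Choose $q\times q$ matrices $\gamma_1,\dots,\gamma_L$ with $\gamma_a^*\gamma_b+\gamma_b^*\gamma_a=2\delta_{ab}I$. For $L=2$ take $q=1$ and $(\gamma_1,\gamma_2)=(1,\mathrm i)$. In general, tensor products of Pauli matrices give $q\le2^{\lceil L/2\rceil}$. For real $x\neq0$, the matrix $\Gamma(x)=\sum_lx^l\gamma_l$ satisfies
$$\Gamma(x)^*\Gamma(x)=|x|^2I,\qquad q^{-1}\operatorname{Re}\operatorname{tr}\{\Gamma(x)^{-1}\gamma_l\}=x^l/|x|^2.\tag{1}$$
Operators on $H$ act on the second factor of $\mathcal H=\mathbb C^q\otimes H$. The *real representative* of a nonzero $v=\sum_se_s\otimes v_s$ is the longest of the $2q$ functions $\operatorname{Re}v_s,\operatorname{Im}v_s$, normalized.

Define complex weights $w_1,\dots,w_m$, which sum to one, by
$$P_m(t)=\sum_{s=0}^m\frac{t^s}{s!}=\prod_{i=1}^m(1+w_it).$$
A *batch* consists of $q$ groups of $m$ curves from each source, denoted $X_{l,s,i}$. For $a\in\mathbb R^L$ put
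$$M(a)=\sum_{l=1}^La_l\sum_{s=1}^q\gamma_le_se_s^*\otimes\sum_{i=1}^mw_iX_{l,s,i}X_{l,s,i}^*.$$
Then $\mathbb EM(a)=\sum_la_l\gamma_l\otimes K_l$, and each curve contributes a term of rank one.

### 2.3 Efficient Combination of the Sources

For $x\in(0,\infty)^L$, $x\ne\mathbf 1$, define
$$\Delta^l=\sqrt{\pi_l}(x^l-1),\qquad \rho^l=\frac{\Delta^l/x^l}{\sum_a(\Delta^a)^2/x^a},\qquad h^l=\rho^l-\frac{\Delta^l}{|\Delta|^2}.$$
At $x_j^l=\lambda_j^{(l)}/\lambda_k^{(l)}$, the $\rho^l$ are the generalized least squares weights for the direction $\phi_j$. By (1), inverting a Dirac operator produces their singular part $\Delta^l/|\Delta|^2$. We approximate the remainder $h$ by polynomials.

Fix $\varepsilon\in(0,1/12)$. Put $u^l=(1+x^l)^{-1}$ and $\beta^l=u^l\Delta^l=\sqrt{\pi_l}(1-2u^l)$. Since $\sum_lh^l\Delta^l=0$, the antisymmetric matrix
$$\Omega_{la}=\frac{(h^l/u^l)\beta^a-(h^a/u^a)\beta^l}{|\beta|^2}$$
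satisfies $h^l=u^l(\Omega\beta)^l$.

Take a continuous cutoff $0\le\chi\le1$ with compact support in $(0,\infty)^L\setminus\{\mathbf 1\}$, equal to one on $\{x\in[\varepsilon,1/\varepsilon]^L:|x-\mathbf 1|\ge\varepsilon\}$. As a function of $u$, $\chi\Omega$ is continuous on $[0,1]^L$. Let $\Omega_\varepsilon$ be a Bernstein polynomial of $\chi\Omega$ with uniform error at most $\varepsilon$. Its degree and coefficients can be bounded uniformly over $\pi\in[1,\kappa]^L$. Define
$$\psi^l(u)=u^l(\Omega_\varepsilon\beta)^l,\qquad\text{so that}\qquad\sum_l\psi^l\Delta^l=\beta^{\mathsf T}\Omega_\varepsilon\beta=0.\tag{2}$$

**Algorithm 1.** Efficient estimation of a shared eigenfunction.

*Input:* the source curves, a label $(z^0,r)$, and $\varepsilon$.

Set aside three pairs of batches with $m=\lfloor\varepsilon n/q\rfloor$. Let $\hat K_l$ be the ordinary sample covariance of the remaining curves of source $l$. Run Steps 1–3 on each pair.

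*Step 1: Pilot.* Consider the cubic lattice through $z^0$ with mesh $|z^0|/\sqrt n$. Among its points $z$ with $|z-z^0|\le r$, let $\tilde z$ minimize the least singular value of $M(\mathbf 1)-\Gamma(z)\otimes I$, computed from the first batch. Let $\tilde\phi$ be the real representative of a corresponding right singular vector.

*Step 2: Weights.* Let $\Pi$ project onto $\tilde\phi^\perp$, and put $a_l=\sqrt{\pi_l}/\tilde z^l$. From the second batch, compute the Moore–Penrose inverse $\hat G$ of $\Pi\{M(a)-\Gamma(\sqrt\pi)\otimes I\}\Pi$. From its ordinary sample covariances $\bar K_l$, compute $\hat U_l=(I+\bar K_l/\tilde z^l)^{-1}$. With products taken in any fixed order, set
$$\hat A_ly=\frac1q\operatorname{Re}\sum_s(e_s^*\otimes I)\hat G(\gamma_le_s\otimes y)+\psi^l(\hat U_1,\dots,\hat U_L)y.$$

*Step 3: Correction.* Put $y_l=\sqrt{\pi_l}(\hat K_l/\tilde z^l-I)\tilde\phi$ and $\phi^+=\tilde\phi-\sum_l\hat A_ly_l$.

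*Output:* among the three normalized functions $\phi^+$, one that is closest in angle to another of them. Call it $\hat\phi$.

If $m=0$, some $\tilde z^l\le0$, or $\phi^+=0$, an arbitrary unit function is used. All computations take place in the span of the curves. For fixed $L$ and $\varepsilon$ they require the roots of $P_m$ and $O(n^{L/2})$ standard operations on matrices of order $O(n)$. This is the sense in which the algorithm runs in polynomial time.

## 3 Theoretical Properties

Fix $\kappa\ge2$ and $\theta\in(0,1)$. Assumption 1 concerns the scores. Assumption 2 makes the sources comparable. Assumption 3 says that a fixed share of the effective dimension at level $\lambda_k$ comes from eigenvalues of that order.

**Assumption 1.** The scores $\xi_{ij}^{(l)}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.

**Assumption 2.** For all $j$ and $l$, $n_l\le\kappa n$ and $\lambda_j^{(l)}\ge\lambda_j/\kappa$.

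**Assumption 3.** $\sum_j\min\{1,(\lambda_j/\lambda_k)^\theta\}\le\kappa\,\#\{j\ne k:\kappa^{-1}\le\lambda_j/\lambda_k\le\kappa\}$.

If $\lambda_j^{(l)}\asymp j^{-\alpha}$ with $\alpha>1$, Assumption 3 holds uniformly in $k$ for $\theta>1/\alpha$ and large $\kappa$. Indeed, its left side is $O(k)$, and the count includes $k<j\le2k$. It also holds in $\mathbb R^p$, uniformly in $p\ge2$, when all eigenvalues have the same order.

The analysis rests on the following proposition. For an operator $B$ on $\mathcal H$, write $B^\circ=\Lambda^{1/2}B\Lambda^{1/2}$.

**Proposition 1.** *Suppose Assumption 1 holds and $\max_l|a_l|\le2\kappa^{3/2}$. Let $\Xi=M(a)-\mathbb EM(a)$, and let $B,B_1,B_2$ be bounded deterministic operators. Put*
$$f=\det(I+B\Xi),\qquad T=\Xi(I+B\Xi)^{-1},\qquad\eta=\frac{\|B^\circ\|_F^2+\|B^\circ\|_1}m,$$
*and extend $fT$ by continuity where $f=0$. If $\eta\le c$, then*
$$\mathbb E|f-1|^2\le C\eta,\qquad \mathbb E\|B_1(fT)B_2\|_F^2\le\frac Cm\|B_1\Lambda^{1/2}\|_F^2\|\Lambda^{1/2}B_2\|_F^2.$$

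The operator $T$ represents the whole perturbation series $\Xi-\Xi B\Xi+\cdots$. On the event $|f|\ge1/2$, it obeys the same second-moment bound as its first term. No bound on $\|B\Xi\|$ is required.

**Theorem 1.** *Under Assumptions 1–3, for every label of component $k$ and every $\varepsilon\in(0,1/12)$, Algorithm 1 satisfies*
$$\mathbb E\sin^2\angle(\hat\phi,\phi_k)\le\big(1+C\varepsilon^{1-\theta}+C_\varepsilon V_k^{1/6}\big)V_k.$$

For Gaussian scores and given eigenvalues, let
$$\mathcal R_k=\inf_{\hat\phi}\sup_{(\phi_j)}\mathbb E\sin^2\angle(\hat\phi,\phi_k).$$
The supremum runs over orthonormal bases. The estimators in this infimum may use all the eigenvalues.

**Theorem 2.** *For all eigenvalues and sample sizes, $\mathcal R_k\ge(4+1/V_k)^{-1}$. Along any sequence of Gaussian models satisfying Assumptions 2–3 with fixed $L,\kappa,\theta$, we have $\mathcal R_k\to0$ if and only if $V_k\to0$, and in that case*
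$$\mathcal R_k=(1+o(1))V_k.$$

By Theorem 1, replacing the full list of eigenvalues by a label costs nothing to first order. The next result evaluates $V_k$ for functional data.

**Corollary 1.** *Let $\alpha>1$ and $n_l\le\kappa n$. Here constants may also depend on the decay parameters.*

1. *Suppose $\lambda_j^{(l)}\asymp j^{-\alpha}$ is nonincreasing in $j$ for every $l$. Then $V_k\ge ck^2/n$ for at least half of the indices in every block $[k_0,2k_0)$.*
2. *Suppose $\lambda_j^{(l)}=j^{-\alpha}\upsilon_j^l$, with the $\upsilon_j^l$ independent and uniform on a fixed nondegenerate compact interval in $(0,\infty)$. As $k\to\infty$, in probability over the eigenvalues,*
$$V_k\asymp\frac{k\log k}n\quad(L=2),\qquad V_k\asymp\frac kn\quad(L\ge3).$$

*Theorems 1 and 2 apply in both cases, conditionally on the eigenvalues in the second.*

Part 1 covers identical covariate distributions and the eigenvalue condition of Hu and Lin (2024). In part 2 the interval can be as short as one likes, so any fixed amount of this heterogeneity changes the power of $k$.

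## 4 Adaptive Estimation with Two Sources

### 4.1 Candidate Eigenfunctions

For $L=2$, take one batch with $m=n$, so that
$$M(\mathbf 1)=\sum_{i=1}^nw_i\big\{X_i^{(1)}X_i^{(1)*}+\mathrm i\,X_i^{(2)}X_i^{(2)*}\big\}.$$
Let $\mathcal D$ contain the real representative of one eigenvector for each nonzero eigenvalue. This list has at most $2n$ members and uses no label or tuning parameter. If it is empty, add any unit function.

**Theorem 3.** *Let $L=2$ and let Assumptions 1–3 hold. With probability at least $1-CV_k$, exactly one eigenvalue of $M(\mathbf 1)$ lies within $g/8$ of $\lambda_k^{(1)}+\mathrm i\lambda_k^{(2)}$. Let $v_k$ be its member of $\mathcal D$, or any member if this event fails. Then $\mathbb E\sin^2\angle(v_k,\phi_k)\le CV_k$.*

### 4.2 Sparse Contrasts

Let $n_1=n_2=n\ge2$, and add an independent target sample of size $n$. Its covariates $X_i^{(0)}$ are centered Gaussian with eigenfunctions $(\phi_j)$. Its responses are $\langle X_i^{(0)},b\rangle$ plus independent standard Gaussian noise. Suppose $\lambda_j^{(l)}\asymp j^{-\alpha}$ for $l=0,1,2$, with $\alpha>1$.

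To isolate the effect of the basis, let the source slope $b_0$ be known. The contrast $\delta=b-b_0$ has $\|\delta\|\le1$ and lies in the span of $\{\phi_k:k\in S\}$. The set $S\subset\{1,\dots,\bar k\}$ is unknown and has fixed size $s$.

Choose $\mu\asymp\bar k^{-\alpha}$ with $2\mu\le\min_{k\le\bar k}\lambda_k^{(0)}$. Regress the residuals from $b_0$ on the target sample principal components with eigenvalue above $\mu$, and call the result $\tilde\delta$. Let $\hat\delta$ be the closest function to $\tilde\delta$ that is a combination of at most $s$ members of $\mathcal D$. Put $\hat b=b_0+\hat\delta$.

**Corollary 2.** *In this setting, under Assumption 1,*
$$\mathbb E\|\hat b-b\|^2\le C\Big(\frac{\bar k^\alpha\log n}n+\sum_{k\in S}V_k\Big).$$
*If all three samples are Gaussian with $\lambda_j^{(l)}=j^{-\alpha}$ and $1<\alpha<2$, every estimator has worst-case risk over bases at least $c\min\{1,\bar k^{1+\alpha/2}/n\}$, even for $b_0=0$ and $\delta=\phi_{\bar k}$. The constants may depend on $s$ and the decay parameters.*

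For the eigenvalues of Corollary 1(2), the upper bound is $O_P(\bar k^\alpha\log n/n)$. Since $\alpha<1+\alpha/2$, it beats the lower bound for identical covariate distributions by a power of $n$ when $\bar k$ is a small power of $n$.

## 5 Conclusion

Under Assumptions 1–3, Flury's variance is the exact asymptotic minimax risk of a shared eigenfunction whenever that eigenfunction can be estimated consistently. Differences between source eigenvalues carry information that pooling discards, and this information can be recovered in polynomial time.

The results have limits. The number of sources is fixed, and the constants grow quickly with it. Sources of very unequal size and discretely observed curves are not covered. For slopes we obtain rates only. Finite-sample performance has not been studied numerically.

---

# Supplementary Material

## Preliminaries on Proofs

The eigenfunction estimators are scale invariant, so in their analysis we take $\lambda_k=1$. Write $\phi=\phi_k$, $W=(I+\Lambda)^{1/2}$ and $\omega^2=nV/m$.

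Assumption 2 gives $1/\mathcal I_j\asymp\lambda_j/(nd_j^2)$. Each index counted in Assumption 3 therefore adds at least $c/n$ to $V$. Hence
$$1\le\sum_j\min(1,\lambda_j^\theta)\le CnV,\qquad m^{-1}+V\le C\omega^2.\tag{S.1}$$
We also have
$$\sum_{j\ne k}\frac{\lambda_j}{d_j}\le\sum_{j\ne k}\frac{\lambda_j(1+\lambda_j)}{d_j^2}\le CnV,\qquad\sup_{j\ne k}\frac{1+\lambda_j}{d_j}\le C\sqrt{nV}.\tag{S.2}$$
The first inequality uses $d_j\le1+\lambda_j$. In the middle sum, a term with $\lambda_j\le2$ is at most $3\lambda_j/d_j^2$. A term with $\lambda_j>2$ is at most 6, and (S.1) counts these terms. In the supremum, the ratio is at most 3 if $\lambda_j\le1/2$. Otherwise its square is at most three times a term of the middle sum.

For $y$ in $H$ or $\mathcal H$ with coordinates $y_j$ in the basis $(\phi_j)$, define
$$\|y\|_*^2=nV|y_k|^2+\sum_{j\ne k}\frac{1+\lambda_j}{d_j^2}|y_j|^2.$$
Then $\|W^{-1}y\|\le C\|y\|_*$.

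For an ordinary sample covariance $\bar K_l$ of $m'$ curves and a fixed $v$, Cauchy–Schwarz and Assumption 1 give
$$\mathbb E\langle\phi_j,(\bar K_l-K_l)v\rangle^2\le C\lambda_j\|\Lambda^{1/2}v\|^2/m'.\tag{S.3}$$

Let $\Delta_j,\rho_j,h_j,\psi_j$ denote the functions of Section 2.3 evaluated at $x_j$. Assumption 2 gives $x_j^l\asymp\lambda_j$ and $d_j\le|x_j-\mathbf 1|\le|\Delta_j|\le Cd_j$. Define
$$D_l=\sqrt{\pi_l}\Big(\frac{K_l}{\lambda_k^{(l)}}-I\Big),\quad N_l=\sqrt{\pi_l}\,\frac{\hat K_l-K_l}{\lambda_k^{(l)}},\quad A_l=\sum_{j\ne k}\Big(\frac{\Delta_j^l}{|\Delta_j|^2}+\psi_j^l\Big)\phi_j\phi_j^*.$$
By (2),
$$\sum_lA_lD_l=I-\phi\phi^*.\tag{S.4}$$
We compare Algorithm 1 with the oracle $\phi^{\rm or}=\phi-\sum_lA_lN_l\phi$, which has norm at least one.

## Proof of Theorem 1

*Proof of Theorem 1.* The claim is trivial unless $V$ is below a small constant depending on $\varepsilon$. In that case $n$ is large by (S.1), and $\omega^2\le C_\varepsilon V$ is small.

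Call a pair of batches good if $Z\le\omega^{-2/3}$ in Lemma S.2 and the event $\mathcal E$ of Lemma S.3 holds. The three pairs are independent, and each is bad with probability at most $C\omega^{4/3}$. So two or more are bad with probability at most $C\omega^{8/3}$. By Lemma S.4, each pair satisfies
$$\mathbb E\big[\sin^2\angle(\phi^+,\phi^{\rm or})\mathbf 1_{\rm good}\big]\le C_\varepsilon\omega^4\,\mathbb E\big[Z^4\mathbf 1\{Z\le\omega^{-2/3}\}\big]\le C_\varepsilon\omega^{8/3}.$$

Suppose two candidates lie within distance $t$ of $\phi^{\rm or}$. The selected candidate is one of them, or lies within $2t$ of one of them. It is therefore within $3t$ of $\phi^{\rm or}$. It follows that
$$\mathbb E\sin^2\angle(\hat\phi,\phi^{\rm or})\le C_\varepsilon V^{4/3}.$$
Lemma S.1 and Minkowski's inequality complete the proof. ∎

**Lemma S.1.** *We have $\|A_ly\|\le C\|y\|_*$ and $\mathbb E\|\phi^{\rm or}-\phi\|^2\le(1+C\varepsilon^{1-\theta})V$.*

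*Proof.* First, $|h_j|\le C/(1+\lambda_j)$. If $|\Delta_j|\ge1/2$, this follows from $|\rho_j|\le C/|\Delta_j|$ and $1+\lambda_j\le C|\Delta_j|$. Otherwise $x_j^l=1+O(|\Delta_j|)$, so $\rho_j^l=\Delta_j^l|\Delta_j|^{-2}\{1+O(|\Delta_j|)\}$ and $h_j$ is bounded.

By construction, $|\psi^l-\chi h^l|\le C\varepsilon u^l$. Thus $|\psi_j|\le C/(1+\lambda_j)\le C/d_j$, which gives the first claim. Moreover,
$$\sum_{j\ne k}\lambda_j|\psi_j-h_j|^2\le C\sum_{j\ne k}\frac{\lambda_j}{(1+\lambda_j)^2}\big(\varepsilon^2+\mathbf 1\{\chi(x_j)\ne1\}\big)\le C\varepsilon^{1-\theta}nV.$$
For the last step, $\chi(x_j)\ne1$ forces $\lambda_j\le C\varepsilon$, or $\lambda_j\ge c/\varepsilon$, or $d_j\le\varepsilon$. By (S.1) and (S.2), these three sets contribute at most $C\varepsilon^{1-\theta}nV$, $C\varepsilon nV$ and $C\varepsilon^2nV$.

For $j\ne k$, the variables $\langle\phi_j,N_l\phi\rangle$ are centered and independent over $l$, with variance at most $x_j^l/\{n(1-6\varepsilon)\}$. Since $x^l\rho^l$ is proportional to $\Delta^l$, we have $\sum_lx^l\rho^l(\psi^l-h^l)=0$. Also $\sum_lx_j^l(\rho_j^l)^2=n/\mathcal I_j$. Therefore
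$$(1-6\varepsilon)\,\mathbb E\|\phi^{\rm or}-\phi\|^2\le V+\frac1n\sum_{j\ne k}\sum_lx_j^l(\psi_j^l-h_j^l)^2,$$
and the second claim follows. ∎

**Lemma S.2.** *Let $\omega\le c$. There is a function $Z\ge1$ of the first batch, with $\mathbb EZ^2\le C$, such that the following holds when $Z\omega\le c$. We have $|\tilde z-z_k|\le CZ/\sqrt m$, and a multiple of $\tilde\phi$ equals $\phi+e$ with $e\perp\phi$ and $\|We\|\le CZ\omega$.*

*Proof.* Let $P=I_q\otimes\phi\phi^*$ and $Q=I-P$. For complex $z$ with $|z-z_k|\le g/4$ and $j\neq k$, we have $\|\Gamma(z-z_k)\|\le\sqrt2g/4\le d_j/2$. Hence
$$R=R(z)=\sum_{j\ne k}\Gamma(z_j-z)^{-1}\otimes\phi_j\phi_j^*$$
is analytic in $z$, and its $j$th block has norm at most $2/d_j$. By (S.2), each of $\|R^\circ\|_1$, $\|WR\Lambda^{1/2}\|_F^2$ and $\|WR\|^2$ is at most $Cm\omega^2$.

Apply Proposition 1 with $a=\mathbf 1$ and $B=R(z)$. It shows that
$$\Psi(z)=\frac{|f-1|^2+\|WR(fT)P\|_F^2+\|P(fT)R\|_F^2}{\omega^2}+m\|P(fT)P\|_F^2+\frac{\|WR(fT)R\|_F^2}{m\omega^4}$$
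has expectation at most $C$ for each such $z$. The function $\Psi$ is a sum of squared moduli of analytic functions. By the sub-mean value inequality, its supremum over $|z-z_k|\le g/8$ is at most $4^L$ times its average over $|z-z_k|\le g/4$. Let $Z^2$ be one plus this supremum. When $Z\omega\le1/2$, we have $|f|\ge1/2$ throughout the smaller ball, which contains the label's ball.

Put $\hat D(z)=M(\mathbf 1)-\Gamma(z)\otimes I$, and suppose $\hat D(z)v=y$. Applying $R$ gives $(I+R\Xi)v=Pv+Ry$, so $\Xi v=T(Pv+Ry)$. Consequently
$$Qv=Ry-RTPv-RTRy,\qquad\Gamma(z_k-z)Pv=Py-PTPv-PTRy.\tag{S.5}$$
Conversely, since $(I+R\Xi)^{-1}=I-RT$, any $v_0=Pv_0$ satisfies
$$\hat D(z)(v_0-RTv_0)=\{\Gamma(z_k-z)+PTP\}v_0.\tag{S.6}$$

Rounding the coordinates of $z_k-z^0$ toward zero gives an admissible lattice point within $C/\sqrt n$ of $z_k$. By (S.6), the least singular value there is at most $CZ/\sqrt m$. So the unit singular vector $v$ at $\tilde z$ has $\|y\|\le CZ/\sqrt m$.

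The first identity in (S.5) now gives $\|WQv\|\le CZ\omega$, and in particular $\|Pv\|\ge1/2$. The second identity and (1) give $|\tilde z-z_k|\le CZ/\sqrt m$. The longest real component of $v$ has norm at least $(2q)^{-1/2}$. Its part orthogonal to $\phi$ has $W$-weighted norm at most $\|WQv\|$. This proves the claim about $\tilde\phi$. ∎

Rescaling $\tilde\phi$ leaves $\hat A_l$ unchanged and rescales $\phi^+$. In the next two lemmas we therefore take $\tilde\phi=\phi+e$. All expectations and probabilities in them are conditional on a first batch with $Z\omega\le c$.

**Lemma S.3.** *There is an event $\mathcal E$, determined by the two batches, with $\mathbb P(\mathcal E^c)\le C\omega^2$, such that for every fixed $y\in H$,*
$$\mathbb E\big[\|(\hat A_l-A_l)y\|^2\mathbf 1_{\mathcal E}\big]\le C_\varepsilon Z^2\omega^2\|y\|_*^2.$$

*Proof.* **The singular part.** Put $D=\sum_l\gamma_l\otimes D_l$. The operator in Step 2 is $\Pi(D+F+\Xi)\Pi$, where
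$$F=\sum_l\sqrt{\pi_l}\Big(\frac1{\tilde z^l}-\frac1{\lambda_k^{(l)}}\Big)\gamma_l\otimes K_l=\Lambda^{1/2}F_0\Lambda^{1/2},\qquad\|F_0\|\le\frac{CZ}{\sqrt m}.$$
We invert it in three stages.

Let $G=\sum_{j\ne k}\Gamma(\Delta_j)^{-1}\otimes\phi_j\phi_j^*$, so that $DG=GD=Q$ and $\|WGy\|\le C\|y\|_*$. Put $J=I-\tilde\phi\phi^*$ and $G_0=J^*GJ$. We have $JD=DJ^*=D$, $QJ=J$, $\Pi J=\Pi$ and $J\Pi=J$. These identities show that $G_0$ is the inverse of $\Pi D\Pi$ on the range of $\Pi$, extended by zero.

Next, $GJy=Gy-G(y_k\otimes e)$ and $\|WG\|\le C\sqrt{nV}$. Also $\|W(J^*-I)Q\|\le\sqrt2\|e\|$. Hence
$$\|W(G_0-G)y\|\le CZ\omega\|y\|_*,\qquad\|WG_0\Lambda^{1/2}\|_F^2+\|G_0^\circ\|_1\le Cm\omega^2.\tag{S.7}$$
The Hilbert–Schmidt bound follows by summing $\|WG_0y\|^2\le C\|y\|_*^2$ over $y=e_s\otimes\lambda_j^{1/2}\phi_j$ and using (S.2). The trace norm bound follows from (S.2) and the Hilbert–Schmidt bound, because $G_0-G$ has rank at most $2q$ and $nV\ge c$.

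Since $\|G_0^\circ\|\|F_0\|\le CZ\omega\le1/2$, the inverse of $\Pi(D+F)\Pi$ is
$$G_1=G_0-G_0\Lambda^{1/2}F_0(I+G_0^\circ F_0)^{-1}\Lambda^{1/2}G_0.$$
This formula shows that $G_1$ also satisfies (S.7).

Finally, apply Proposition 1 with $B=G_1$. This is allowed because $\tilde z^l\ge1/(2\kappa)$. Outside an event of probability $C\omega^2$ we have $|f|\ge1/2$, and then $\hat G=G_1-G_1TG_1$. Moreover,
$$\mathbb E\big[\|G_1TG_1y\|^2\mathbf 1\{|f|\ge1/2\}\big]\le\frac Cm\|G_1\Lambda^{1/2}\|_F^2\|\Lambda^{1/2}G_1y\|^2\le C\omega^2\|y\|_*^2.$$
By (1), using $G$ in place of $\hat G$ in Step 2 gives exactly the singular part of $A_l$. This proves the bound for that part.

**The polynomial part.** Let $U_l=(I+K_l/\lambda_k^{(l)})^{-1}$. Since $\psi$ vanishes at $x=\mathbf 1$, the polynomial part of $A_l$ is $\psi^l(U_1,\dots,U_L)$.

We use the following consequence of Theorem 9 of Koltchinskii and Lounici (2017). Take $m'$ i.i.d. centered sub-Gaussian vectors in a Hilbert space, with covariance $\Sigma$ and $\|\Sigma\|\le1$. For $t\ge1$ and $\zeta=(\operatorname{tr}\Sigma+t)/m'$, the sample covariance is within $C(\sqrt\zeta+\zeta)$ of $\Sigma$ in operator norm, with probability at least $1-e^{-t}$.

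Apply this to $W^{-1}X^{(l)}$ with $t=cm$. The trace is at most $Cm\omega^2$ by (S.1). Outside an event of probability $Le^{-cm}\le C\omega^2$, we obtain $I+\bar K_l/\tilde z^l\succeq cW^2$ for all $l$, and so $\|\hat U_lW\|\le C$. Let $\mathcal E$ be the event that this holds and $|f|\ge1/2$.

The identity $\hat U_l-U_l=-\hat U_l(\bar K_l/\tilde z^l-K_l/\lambda_k^{(l)})U_l$, together with (S.1) and (S.3), gives
$$\mathbb E\big[\|(\hat U_l-U_l)y\|^2\mathbf 1_{\mathcal E}\big]\le CZ^2\omega^2\|W^{-1}y\|^2.$$
Telescope each monomial of $\psi^l$, keeping estimated factors on the left and population factors on the right. All factors are contractions, and the population factors commute with $W$. Since $\|W^{-1}y\|\le C\|y\|_*$, the lemma follows. ∎

**Lemma S.4.** $\mathbb E[\|\phi^+-\phi^{\rm or}\|^2\mathbf 1_{\mathcal E}]\le C_\varepsilon Z^4\omega^4$.

*Proof.* Let $\sigma_l=\lambda_k^{(l)}/\tilde z^l-1$, so $|\sigma_l|\le CZ/\sqrt m$. The residual in Step 3 is
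$$y_l=D_le+N_l\phi+\sigma_l\sqrt{\pi_l}\,\phi+t_l,\qquad t_l=N_le+\sigma_lN_l\tilde\phi+\sigma_l\sqrt{\pi_l}\,K_le/\lambda_k^{(l)}.$$
By (S.4) and $A_l\phi=0$,
$$\phi^+-\phi^{\rm or}=-\sum_lA_lt_l-\sum_l(\hat A_l-A_l)y_l.$$

From (S.2) and (S.3),
$$\mathbb E\|N_lv\|_*^2\le CV\|Wv\|^2,\qquad\|D_le\|_*\le C\|We\|,\qquad\|K_le\|_*\le C\sqrt{nV}\|We\|.$$
Also $\|\phi\|_*^2=m\omega^2$. Therefore $\mathbb E\|t_l\|_*^2\le CZ^4\omega^4$ and $\mathbb E\|y_l\|_*^2\le CZ^2\omega^2$.

Lemma S.1 bounds the first sum. Given the first batch, $y_l$ is independent of the second batch, so Lemma S.3 bounds the second sum. ∎

## Proof of Proposition 1

**The weights.** We have
$$e^{-t}P_m(t)-1=-\frac1{m!}\int_0^ts^me^{-s}\,ds.$$
The *majorant* of a power series is obtained by replacing its coefficients by their moduli. For $0\le x\le m/4$, the majorant of the series above is at most
$$\frac{x^{m+1}e^x}{(m+1)!}\le\Big(\frac{e^{5/4}x}m\Big)^{m+1}\le\frac{3.5x}m<1.\tag{S.8}$$
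So $P_m$ has no zero with $|t|\le m/4$, and $|w_i|\le4/m$.

**Reduction.** Project the curves onto finitely many $\phi_j$. The projected $\Xi$ converges to $\Xi$ in trace norm, and the Fredholm determinant is continuous in that norm. By Fatou's lemma, it suffices to prove the first bound in finite dimension, with constants independent of the dimension.

Index the groups by $\nu=(l,s)$ and the curves of the batch by $i$. For curve $i$ in group $\nu=\nu(i)$, let $c_i$ be its weight multiplied by $a_\nu:=a_l$. Put
$$\Theta_i=\gamma_le_se_s^*\otimes(\Lambda^{-1/2}X_i)(\Lambda^{-1/2}X_i)^*,\qquad\bar\Theta_\nu=\mathbb E\Theta_i.$$
Then $\Theta_i$ has rank at most one, $\|\bar\Theta_\nu\|\le1$ and $\sum_i|c_i|^2\le C/m$. Furthermore,
$$f=\det\Big(I-\sum_\nu a_\nu B^\circ\bar\Theta_\nu+\sum_ic_iB^\circ\Theta_i\Big).$$
The coordinates of $\Lambda^{-1/2}X_i$ are independent and centered, with bounded fourth moments. Expanding the variance of a quadratic form gives, for every matrix $Y$,
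$$\mathbb E|\operatorname{tr}\{Y(\Theta_i-\bar\Theta_\nu)\}|^2\le C_0\|Y\|_F^2.\tag{S.9}$$

**An orthogonal expansion.** Write $\partial_Y$ for the derivative in the matrix direction $Y$. Put $\partial_\nu=\partial_{B^\circ\bar\Theta_\nu}$ and $\partial_i'=\partial_{B^\circ(\Theta_i-\bar\Theta_{\nu(i)})}$. The determinant is affine in every rank-one direction, and $e^{\partial_Y}$ translates its argument by $Y$. Hence
$$f=\prod_\nu e^{-a_\nu\partial_\nu}\prod_i(1+c_i\partial_{\nu(i)}+c_i\partial_i')\det(I)=\sum_Sf_S.$$
Here $S$ ranges over sets of curves, and
$$f_S=\Big(\prod_{i\in S}c_i\partial_i'\Big)H_S(\partial)\det(I),\qquad H_S(t)=\prod_\nu e^{-a_\nu t_\nu}P_m(a_\nu t_\nu)\prod_{i\in S}(1+c_it_{\nu(i)})^{-1}.$$
All series terminate, because the determinant is a polynomial. Each $f_S$ is multilinear in the independent centered matrices indexed by $S$. So the $f_S$ are orthogonal in $L^2$, and $f_\emptyset=\mathbb Ef$.

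**A derivative bound.** For fixed matrices $E_1,\dots,E_r$, consider the $s$-linear form
$$\Phi(Y_1,\dots,Y_s)=\partial_{B^\circ Y_1}\cdots\partial_{B^\circ Y_s}\,\partial_{E_1}\cdots\partial_{E_r}\det(I).$$
We claim that the Euclidean norm of its coefficient array satisfies
$$\|\Phi\|_F\le\sqrt{s!}\,\|B^\circ\|_F^s\prod_{a=1}^r\|E_a\|_1.\tag{S.10}$$

By the singular value decomposition and the triangle inequality, we may take $E_a=u_av_a^*$ with unit vectors. At the matrix units $Y_b=e_{i_b}e_{j_b}^*$, the form equals
$$\big\langle v_1\wedge\dots\wedge v_r\wedge e_{j_1}\wedge\dots\wedge e_{j_s},\;u_1\wedge\dots\wedge u_r\wedge B^\circ e_{i_1}\wedge\dots\wedge B^\circ e_{i_s}\big\rangle.$$
Exterior multiplication by a unit vector is a contraction. The sum of squared moduli over $(j_1,\dots,j_s)$ is therefore at most $s!$ times the squared norm of the right-hand wedge. By Hadamard's inequality, this is at most $s!\prod_b\|B^\circ e_{i_b}\|^2$. Summing over $(i_1,\dots,i_s)$ proves (S.10).

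**Summation.** Let $\tau=\|B^\circ\|_1\le cm$, so that $\|B^\circ\bar\Theta_\nu\|_1\le\tau$ and $|c_i|\tau\le1/2$. Evaluate majorants at $t_\nu=\tau$. By (S.8), the majorant of $H_\emptyset-1$ is at most $C\tau/m$, and that of $H_S$ is at most $C2^{|S|}$. So (S.10) with $s=0$ gives $|\mathbb Ef-1|\le C\tau/m$.

Second-moment operators of independent factors multiply under tensor products. Thus (S.9) and (S.10) give, for $|S|=s$,
$$\mathbb E|f_S|^2\le C\,s!\,\big(4C_0\|B^\circ\|_F^2\big)^s\prod_{i\in S}|c_i|^2.$$
Since $s!\sum_{|S|=s}\prod_{i\in S}|c_i|^2\le(\sum_i|c_i|^2)^s$, we obtain
$$\operatorname{Var}f\le C\sum_{s\ge1}\big(C\|B^\circ\|_F^2/m\big)^s\le C\eta.$$
This proves the first bound.

For the second, regard $f$ as a function of $B$. For nonzero $x,y\in\mathcal H$, the rank-one update formula gives
$$f(B+tyx^*)-f(B)=t\langle x,(fT)y\rangle.$$
Take $t=c\sqrt m/(\|\Lambda^{1/2}x\|\|\Lambda^{1/2}y\|)$. After decreasing $c$, the first bound applies to both determinants. Hence
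$$\mathbb E|\langle x,(fT)y\rangle|^2\le C\|\Lambda^{1/2}x\|^2\|\Lambda^{1/2}y\|^2/m.$$
Summing over the images $x$ and $y$ of an orthonormal basis under $B_1^*$ and $B_2$ completes the proof. ∎

## Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We use a Haar prior, as in Wahl (2021). Rotate the first $p\ge k$ elements of a fixed basis by a uniformly distributed orthogonal matrix. For a unit estimator $\hat\phi$, put $o_j=\langle\hat\phi,\phi_j\rangle$. Its Bayes risk is $\mathcal R=1-\mathbb Eo_k^2=\sum_{j\ne k}\mathbb Eo_j^2$.

For $j\le p$ with $j\ne k$, rotate the pair $(\phi_j,\phi_k)$ through a further angle $t$. By invariance of the prior, $\mathbb E(o_jo_k)$ does not depend on $t$. Differentiation at zero gives
$$\mathbb E(o_k^2-o_j^2)=\mathbb E(o_jo_k\dot\ell_j),$$
where the Gaussian score $\dot\ell_j$ has variance $\mathcal I_j$. If $\mathcal R<1/2$, Cauchy–Schwarz yields $(1-2\mathcal R)^2\le\mathcal I_j\,\mathbb Eo_j^2$. Therefore
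$$\mathcal R\ge(1-2\mathcal R)^2\sum_{j\le p,\,j\ne k}\mathcal I_j^{-1}\ge(1-4\mathcal R)\sum_{j\le p,\,j\ne k}\mathcal I_j^{-1}.$$
Rearranging and letting $p$ increase to $\dim H$ proves the lower bound. The case $\mathcal R\ge1/2$ is immediate.

If $V_k\to0$, apply Theorem 1 with the label $(z_k,0)$. It gives $\limsup\mathcal R_k/V_k\le1+C\varepsilon^{1-\theta}$ for every $\varepsilon$, and the remaining claims follow. ∎

*Proof of Theorem 3.* Here $\omega^2=V$, which we may assume small. Use the proof of Lemma S.2 on the event $Z\omega\le c$, whose complement has probability at most $CV$. Take $z=z_k+(t,0)$ with complex $|t|\le g/8$.

By (S.5) and (S.6), $\Gamma(z_k)+t$ is an eigenvalue of $M(\mathbf 1)$ exactly when $t=\langle\phi,T(z)\phi\rangle$. The right side is analytic in $t$. Its modulus is at most $2Z/\sqrt m<g/8$, because $g^{-1}\le C\sqrt m\,\omega$ by (S.1) and (S.2). Rouché's theorem gives exactly one solution.

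This eigenvalue is nonzero, since $g\le\lambda_k$. Its eigenspace is spanned by $\phi-RT\phi$, and $\|RT\phi\|\le2Z\omega$. Thus $\sin\angle(v_k,\phi)\le CZ\omega$, and $\mathbb EZ^2\le C$ completes the proof. ∎

## Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We return to the original scale, in which $nV_k\asymp\sum_{j\ne k}\lambda_j\lambda_k/d_j^2$.

In part 1, monotonicity gives $\sum_{k_0\le k<2k_0}|z_k-z_{k+1}|\le Ck_0^{-\alpha}$. At least half of these distances are at most $2Ck_0^{-\alpha-1}$. For such $k$, the term $j=k+1$ gives the claim.

In part 2, choose a large constant $C_1$. For $j\notin[k/C_1,C_1k]$, the $j$th term is at most $C\min\{(j/k)^\alpha,(k/j)^\alpha\}$. These terms sum to $O(k)$. Each remaining term has the order of $\zeta_j=(k^\alpha d_j)^{-2}$.

Given $\upsilon_k$, these $\zeta_j$ are independent and bounded below. Since $k^\alpha z_j$ has a bounded density, $\mathbb P(\zeta_j>t)\le Ct^{-L/2}$. For $L\ge3$ this gives $\mathbb E\zeta_j\le C$, which proves the claim.

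For $L=2$, we have $\max_j\zeta_j\le k\log k$ with probability tending to one, and $\mathbb E\min(\zeta_j,k\log k)\le C\log k$. This gives the upper bound.

For the lower bound, suppose $\upsilon_k$ is at distance at least $t_0$ from the boundary of its square. This has probability $1-O(t_0)$. For $k<j\le(1+ct_0)k$, the density of $k^\alpha z_j$ is bounded below on the disc of radius $t_0/2$ about $\upsilon_k$. For large $k$, the sum of $\min(\zeta_j,k)$ over these $j$ therefore has mean at least $ct_0k\log k$. Its variance is at most $k$ times its mean. Chebyshev's inequality completes the proof. ∎

*Proof of Corollary 2.* In the expansion of $\delta$, replace each $\phi_k$ by its projection on $v_k$, and call the result $\delta'$. Theorem 3 and Cauchy–Schwarz give $\mathbb E\|\delta'-\delta\|^2\le C\sum_{k\in S}V_k$.

Let $\hat K_0$ be the target sample covariance, and let $\hat P$ project onto the retained components. Then $\tilde\delta=\hat P\delta+\zeta$. Given all covariates, $\zeta$ is centered Gaussian with covariance at most $(n\mu)^{-1}I$. Discarded eigenvalues are at most $\lambda_k^{(0)}/2$ for $k\le\bar k$, so
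$$\|(I-\hat P)\phi_k\|\le2\|(\hat K_0-K_0)\phi_k\|/\lambda_k^{(0)}.$$
The right side has second moment at most $C\bar k^\alpha/n$. Hence $\mathbb E\|\hat P\delta-\delta\|^2\le C\bar k^\alpha/n$.

The definition of $\hat\delta$ gives $\|\hat\delta-\delta'\|^2\le2\langle\tilde\delta-\delta',\hat\delta-\delta'\rangle$. Therefore
$$\|\hat\delta-\delta'\|\le2\|\hat P\delta-\delta'\|+2\max_{\mathcal F}\|P_{\mathcal F}\zeta\|.$$
Here $P_{\mathcal F}$ projects onto $\mathcal F$, which ranges over the spans of at most $2s$ members of $\mathcal D$. There are at most $(2n)^{2s}$ of them. A Gaussian union bound shows that the squared maximum has mean at most $C\log n/(n\mu)$. This proves the upper bound.

For the lower bound, take $k=\bar k$ and $b=\phi_k$, and note that $\sin\angle(\hat b,\phi_k)\le\|\hat b-b\|$. The proof of Theorem 2 applies to the three samples together with the responses. The information for the $j$th rotation becomes
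$$3n\frac{(j^{-\alpha}-k^{-\alpha})^2}{j^{-\alpha}k^{-\alpha}}+nj^{-\alpha}.$$
This is at most $Cnk^{-\alpha}$ for $k<j\le k+k^{1-\alpha/2}$. The reciprocals therefore sum to at least $ck^{1+\alpha/2}/n$, which gives the stated bound. ∎
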